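# Accelerated Self-Concordant and Relatively Smooth Finite-Sum Minimization, With Applications to Log-Optimal Portfolios and Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an average of $n$ self-concordant barriers, each $L$-smooth relative to a Legendre function $h$. Relative smoothness alone is known to rule out acceleration. We show that the barrier property of the losses permits both acceleration and variance reduction, for *arbitrary* $h$. Let $H$ bound $h$ at a near-minimizer. Our algorithm reaches error $\varepsilon$ with $\tilde O(n+LH+\sqrt{nLH/\varepsilon})$ gradients of individual losses. For $n\gtrsim LH$ and $\varepsilon\lesssim LH/n$, this is optimal among zero-respecting methods up to a logarithmic factor. Writing $d$ for the dimension, we also obtain the following.

1. A log-optimal portfolio for $n\ge d$ observations can be computed in $\tilde O(nd+d^{3/2}\sqrt{n/\varepsilon})$ time.
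2. A maximum-likelihood quantum state for $n\ge d^3$ measurement outcomes can be computed in $\tilde O(nd^2+d^3\sqrt{n/\varepsilon})$ time. Fast matrix multiplication lowers both this bound and the requirement on $n$.
3. A deterministic method needs $O(LH+\sqrt{LH/\varepsilon})$ full gradients, for every $n$ and $h$.

Both running times are nearly linear in the input size when $\varepsilon$ is the number of parameters divided by $n$.

## 1 Introduction

Tsai, Cheng, and Li [1] identified a class of losses that contains the logarithmic losses of portfolio selection and quantum state learning. These losses are self-concordant barriers and are smooth relative to a function $h$. They need not be Lipschitz or smooth. Nevertheless, online mirror descent (OMD) with $h$ has $O(\sqrt T)$ regret on them. An unusual feature of that result is that self-concordance is required of the losses, and not of $h$.

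A principal use of such regret bounds is maximum-likelihood estimation, where one minimizes an average of $n$ losses. Online-to-batch conversion gives methods whose cost is free of $n$ but grows as $\varepsilon^{-2}$ [2, 3]. Cover's method, also known as EM, and its quantum version QEM take $O(\varepsilon^{-1}\log d)$ iterations, but read all the data in each one [4, 5]. For smooth Euclidean losses, accelerated variance reduction avoids both drawbacks [6, 7, 8]. Designing accelerated or variance-reduced methods for the logarithmic loss was left open in [2, Section 7].

There are obstacles to both techniques. Under relative smoothness, the $O(1/T)$ rate of mirror descent cannot be improved in general [9], and acceleration fails even when $h$ is the negative entropy [10]. The known guarantees for Bregman variance reduction need an additional regularity condition on $h$ [11].

We show that neither obstacle applies to the class of [1]. Our algorithm, SC-SAGA, uses
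$$
O\left(\Big(n+\sqrt{nLH/\varepsilon}\Big)\log\frac{2LH}{\varepsilon}+LH\right)
$$
component gradients in expectation (Corollary 5). Up to the logarithm, this is the optimal Euclidean bound plus a term independent of $1/\varepsilon$. Table 1 lists the resulting running times.

| Method | Portfolios, $n\ge d$ | Quantum states, $n\ge d^3$ |
|---|---|---|
| NoLips [12] | $nd^2/\varepsilon$ | $nd^3/\varepsilon$ |
| EM and QEM [4, 5] | $nd/\varepsilon$ | $nd^2/\varepsilon$ |
| Stochastic OMD [1, 3] | $d^2/\varepsilon^2$ | $d^4/\varepsilon^2$ |
| LB-SDA [2] | $d^2/\varepsilon^2$ | $d^3/\varepsilon^2$ |
| **SC-SAGA (Theorem 8)** | $nd+d^{3/2}\sqrt{n/\varepsilon}$ | $nd^2+d^3\sqrt{n/\varepsilon}$ |

*Table 1: Time to reach error $\varepsilon$, without logarithmic factors and with cubic-time matrix operations.*

Let $N$ be the number of parameters, namely $d$ or $d^2$. In the ranges of Table 1, SC-SAGA costs as much as
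$$
\tilde O\Big(1+\sqrt{N/(n\varepsilon)}\Big)
$$
passes over the data. At the parametric scale $\varepsilon=N/n$, this is polylogarithmic, whereas the bound for EM is $\tilde O(n/N)$ passes. Even a full-gradient method with a dimension-free $O(1/T^2)$ rate would have a bound of $\varepsilon^{-1/2}$ passes, which exceeds our leading term by a factor of $\sqrt{n/N}$.

The analysis rests on one observation. Variance reduction reuses a gradient computed at an old point $y$, and this gradient can be arbitrarily large in the local geometry at the current point $z$. For a self-concordant barrier, however, its size is bounded by an *affine* function of $z$, which is determined by the stored gradient (Lemma 3). We sample each loss with probability proportional to this function. That keeps every update inside a Dikin ellipsoid of the sampled loss. Because the functions are affine, a sample costs only $O(\log n)$ inner products.

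**Notation.** We write $[n]=\{1,\dots,n\}$. The probability simplex in $\mathbb R^d$ is $\Delta$, and the set of $d\times d$ density matrices is $\mathcal D_d$. For a differentiable convex $\varphi$, we write $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

## 2 Related Work

### 2.1 Relative Smoothness

Relative smoothness was introduced in [12, 13]. Hanzely, Richtárik, and Xiao [14] obtain acceleration under a triangle scaling inequality for $D_h$. Yamashita, Takahashi, and Takeda [15] replace that inequality by conditions on the parameters accepted during the run. The Bregman version of SAGA by Dragomir, Even, and Hendrikx [11] is not accelerated, and its rate depends on a gain function associated with $h$. Our bounds involve no such quantities.

### 2.2 Self-Concordant Objectives

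Self-concordance of the objective is used in proximal Newton methods [16] and in the Frank–Wolfe analysis of Zhao and Freund [17]. In our setting, the latter gives $\tilde O(n/\varepsilon)$ full-gradient iterations. Bompaire, Bacry, and Gaïffas [18] analyze dual coordinate ascent for Poisson-type losses, with a linear rate that depends on the data. Online algorithms with logarithmic regret, such as BISONS [19], work with $N\times N$ matrices in every round.

### 2.3 Comparison with Euclidean Finite-Sum Methods

The gradient table and its correction term come from SAGA [20]. Down-weighting that correction was studied in [21]. Lan and Zhou [6, 7] achieve acceleration by moving one table point slowly toward the current iterate, and their methods are the closest to ours. Their analyses need losses that are smooth in a norm and a strongly convex $h$.

Sampling probabilities that depend on the iterate appear in algorithms for matrix games [22]. Sampling from a tree of summed linear functionals appears in [23]. Our deterministic method modifies that of Auslender and Teboulle [24]. Our lower bound adapts the constructions of [6, 25]; see [26] for Euclidean lower bounds against general randomized methods.

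The new ingredients are the affine bound of Lemma 3 and the sampling and step-size rules built on it.

## 3 Problem Formulations and Preliminaries

### 3.1 Function Class

Let $\varphi$ be a closed convex function on a finite-dimensional Euclidean space, three times continuously differentiable on its open domain. Define the local seminorm $\|u\|_x=\langle u,\nabla^2\varphi(x)u\rangle^{1/2}$. We call $\varphi$ a *$1$-self-concordant barrier* if, for all $x\in\operatorname{dom}\varphi$ and all $u$,
$$
|D^3\varphi(x)[u,u,u]|\le2\|u\|_x^3,\qquad|\langle\nabla\varphi(x),u\rangle|\le\|u\|_x .
$$

Let $\psi(s)=s-\log(1+s)$ on $[0,\infty)$ and $\psi_*(s)=-s-\log(1-s)$ on $[0,1)$. These functions are conjugate to each other, and
$$
\psi(s)\ge\frac{s^2}{2(1+s)}\ge\frac{s-1}2,\qquad\psi_*(s)\le s^2\quad\text{for }s\le\tfrac12. \tag{1}
$$

The following facts concern restrictions of $\varphi$ to lines, so they do not require an invertible Hessian.

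**Lemma 1** ([25, Sections 5.1 and 5.3]). *Let $\varphi$ be a $1$-self-concordant barrier and $x,y\in\operatorname{dom}\varphi$.*

- **(S1)** $\langle\nabla\varphi(x),y-x\rangle\le1$.
- **(S2)** $D_\varphi(y,x)\ge\psi(\|y-x\|_x)$ *and* $\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\ge\|y-x\|_x^2/(1+\|y-x\|_x)$.
- **(S3)** *If $\|u\|_x<1$, then $x+u\in\operatorname{dom}\varphi$ and $D_\varphi(x+u,x)\le\psi_*(\|u\|_x)$.*

Convexity, the barrier inequality, (S2), and (1) give
$$
\varphi(x)-\varphi(y)\le\|y-x\|_x\le\sqrt{2D_\varphi(y,x)}+2D_\varphi(y,x). \tag{2}
$$

### 3.2 Finite-Sum Minimization

Let $\mathcal X$ be compact and convex. Let $h$ be a Legendre function such that $\mathcal X^\circ=\mathcal X\cap\operatorname{int}\operatorname{dom}h$ is nonempty, normalized so that $\min_{\mathcal X}h=0$. We study
$$
f^\star=\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
$$
Throughout, each $f_i$ is a $1$-self-concordant barrier whose domain contains $\mathcal X^\circ$. Each $f_i$ is also *$L$-smooth relative to $h$*, meaning that $Lh-f_i$ is convex on $\mathcal X^\circ$. Hence
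$$
D_{f_i}(x,y)\le LD_h(x,y),\qquad x,y\in\mathcal X^\circ. \tag{3}
$$

A *mirror step* computes
$$
\mathsf M(v,\sigma)=\operatorname*{arg\,min}_{x\in\mathcal X}\ \langle v,x\rangle+\sigma h(x),\qquad\sigma>0 .
$$
Since $h$ is Legendre, this point is unique, lies in $\mathcal X^\circ$, and depends continuously on $(v,\sigma)$.

For $\mu>0$, the function $F=f+\mu h$ likewise has a unique minimizer $x_\mu\in\mathcal X^\circ$ over $\mathcal X$. Its optimality condition is
$$
\mu h(x_\mu)-\mu h(x)\le\langle\nabla f(x_\mu),x-x_\mu\rangle,\qquad x\in\mathcal X. \tag{4}
$$

Let $\varepsilon\in(0,1/2]$. We call $H\ge1/L$ an *$\varepsilon$-radius* if some $x^\circ\in\mathcal X^\circ$ satisfies $h(x^\circ)\le H$ and $f(x^\circ)\le f^\star+\varepsilon$. For $\mu=\varepsilon/H$, the inequality $F(x_\mu)\le F(x^\circ)$ gives
$$
f(x_\mu)\le f^\star+2\varepsilon,\qquad h(x_\mu)\le2H. \tag{5}
$$

### 3.3 Log-Optimal Portfolios and Quantum State Tomography

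We consider two instances.

- In the *classical problem*, $\mathcal X=\Delta$ and $f_i(x)=-\log\langle a_i,x\rangle$ for nonzero $a_i\in\mathbb R_+^d$. We take $h(x)=-\sum_j\log(d\,x(j))$.
- In the *quantum problem*, $\mathcal X=\mathcal D_d$ and $f_i(\rho)=-\log\operatorname{tr}(A_i\rho)$ for nonzero $A_i\succeq0$. We take $h(\rho)=-\log\det(d\rho)$.

The classical problem yields the best constant rebalanced portfolio. It also covers maximum-likelihood mixture weights and Poisson inverse problems with $n$ recorded events. The quantum problem is maximum-likelihood state tomography.

**Proposition 2** ([1, Propositions 6 and 7]). *In both problems, each $f_i$ is a $1$-self-concordant barrier and is $1$-smooth relative to $h$.*

Mixing a minimizer with the center of $\mathcal X$, with weight $\varepsilon/2$ on the center, shows that $H=d\log(2/\varepsilon)$ is an $\varepsilon$-radius in both problems.

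## 4 Main Results

### 4.1 An Affine Bound on Local Norms

The following lemma is proved in Appendix A.

**Lemma 3.** *Let $\varphi$ be a $1$-self-concordant barrier and $y,z\in\operatorname{dom}\varphi$. Put*
$$
r=2-\langle\nabla\varphi(y),z-y\rangle,\qquad\delta=D_\varphi(z,y).
$$

**(a)** *We have $1\le r\le3+2\delta$ and $\|z-y\|_y\le r+2$.*

**(b)** *If $0\le\tau r\le1/6$, then $D_\varphi(y+\tau(z-y),y)\le8\tau^2r\delta$.*

**(c)** *If $0\le\lambda r\le1/2$, then for every $x\in\operatorname{dom}\varphi$,*
$$
\lambda\langle\nabla\varphi(z)-\nabla\varphi(y),z-x\rangle-D_\varphi(x,z)\le4\lambda^2r\delta .
$$

For a convex quadratic, (b) and (c) hold with right-hand sides $\tau^2\delta$ and $\lambda^2\delta$. A barrier therefore obeys the quadratic estimates up to a factor $O(r)$, however far apart $y$ and $z$ are. Importance sampling will cancel this factor.

### 4.2 SC-SAGA

The algorithm stores a point $y_i$ and the gradient $\nabla f_i(y_i)$ for each $i\in[n]$. Let $b\in[n]$ be the batch size and put $m=n/b$. The current table defines
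$$
\bar g=\frac1n\sum_i\nabla f_i(y_i),\qquad r_i(z)=2-\langle\nabla f_i(y_i),z-y_i\rangle,
$$
$$
R(z)=\frac1n\sum_ir_i(z),\qquad Q(z)=\max\Big\{R(z),\ \frac1m\max_ir_i(z)\Big\}.
$$
Evaluating these functions requires no new gradients. When $b=1$, we have $Q=R$.

---

**Algorithm 1: SC-SAGA.**

**Input:** $\mu>0$, $b\in[n]$, $y_0\in\mathcal X^\circ$, and $\bar\sigma>1$.

Set $v=0$, $\sigma=1$, $\Lambda=m/L$, and $y_i=y_0$ for all $i$. While $\sigma<\bar\sigma$, do the following.

1. Set $\kappa=\min\{1,\sqrt{m\sigma/(L\Lambda)}\}$ and $\gamma=\kappa\Lambda/(64m)$.
2. Find $\alpha>0$ such that $z=\mathsf M(v+\alpha\bar g,\ \sigma+\mu\alpha)$ satisfies $\gamma/2\le\alpha Q(z)\le\gamma$.
3. Set $\Lambda\leftarrow\Lambda+\alpha$ and $\sigma\leftarrow\sigma+\mu\alpha$.
4. Draw $i_1,\dots,i_b$ independently with probabilities $\pi_i=r_i(z)/(nR(z))$.
5. Set $v\leftarrow v+\alpha\bar g+\kappa\alpha\,\xi$, where
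$$
\xi=\frac1b\sum_{j=1}^b\frac{\nabla f_{i_j}(z)-\nabla f_{i_j}(y_{i_j})}{n\pi_{i_j}}.
$$
6. For each distinct index $i$ drawn, set $y_i\leftarrow y_i+\tau_i(z-y_i)$, where
$$
\tau_i=\frac{\alpha}{\Lambda p_i},\qquad p_i=1-(1-\pi_i)^b .
$$

**Output:** $\hat x=\mathsf M(v,\sigma)$.

---

Step 2 is always possible. Indeed, $\alpha Q(z)$ is continuous in $\alpha$, vanishes at $\alpha=0$, and is at least $\gamma$ at $\alpha=\gamma$ because $Q\ge1$. We will see that $\tau_i<1$, so the table stays in $\mathcal X^\circ$. Initialization uses $n$ gradients, and each iteration uses at most $2b$.

**Theorem 4.** *Let $\Gamma=m\,[F(y_0)-F(x_\mu)]+Lh(x_\mu)$. The number $T$ of iterations of Algorithm 1 and its output satisfy*
$$
\mathsf E\,T=O\left(\Big(m+\sqrt{\frac{mL}{\mu}}\Big)\log\Big(2+\frac{L\bar\sigma}{m\mu}\Big)+b\,\Gamma\right),
$$
$$
\mathsf E f(\hat x)-f(x_\mu)\le\sqrt{\frac{2\Gamma}{\bar\sigma}}+\frac{2\Gamma}{\bar\sigma}.
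$$

Computing $y_0$ by OMD yields the following corollary, proved in Appendix B.

**Corollary 5.** *Given an $\varepsilon$-radius $H$, one can compute $\hat x$ with $\mathsf Ef(\hat x)\le f^\star+5\varepsilon$ using, in expectation,*
$$
O\left(\Big(n+\sqrt{\frac{nLH}{\varepsilon}}\Big)\log\frac{2LH}{\varepsilon}+LH\right)
$$
*component gradients.*

We now prove Theorem 4. Let $\Psi(x)=\langle v,x\rangle+\sigma h(x)$. The potential is $\Phi=\Lambda U+G$, where
$$
U=\frac1n\sum_iD_{f_i}(y_i,x_\mu),\qquad G=\Psi(x_\mu)-\min_{\mathcal X}\Psi .
$$
Both $U$ and $G$ are nonnegative.

Fix one iteration. Unprimed state variables denote values at its start, and primed ones denote values at its end. In the next two lemmas, expectations are conditional on the past, which determines $\alpha$ and $z$. We abbreviate $r_i=r_i(z)$, $R=R(z)$, $Q=Q(z)$, and $\delta_i=D_{f_i}(z,y_i)$. We also set
$$
V=\frac1n\sum_iD_{f_i}(x_\mu,y_i),\qquad W=\frac1n\sum_i\delta_i,\qquad C=\langle\bar g-\nabla f(x_\mu),z-x_\mu\rangle .
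$$

**Lemma 6.** *We have $\tau_ir_i\le\kappa/32$ for all $i$, and*
$$
\mathsf E[\Lambda'U']\le\Lambda U+\alpha C-\alpha V+\tfrac14\kappa\alpha W .
$$

*Proof.* Since $(1-\pi_i)^b\le1/(1+b\pi_i)$, we have
$$
\frac{r_i}{p_i}\le r_i+\frac{r_i}{b\pi_i}=r_i+mR\le2mQ .
$$
Thus $\tau_ir_i\le2m\alpha Q/\Lambda'\le2m\gamma/\Lambda=\kappa/32$.

Index $i$ is updated with probability $p_i$. In that case, the three-point identity and Lemma 3(b) give
$$
D_{f_i}(y_i',x_\mu)\le D_{f_i}(y_i,x_\mu)+\tau_i\langle\nabla f_i(y_i)-\nabla f_i(x_\mu),z-y_i\rangle+8\tau_i^2r_i\delta_i .
$$
Because $\Lambda'p_i\tau_i=\alpha$, it follows that
$$
\mathsf E[\Lambda'U']\le\Lambda'U+\frac\alpha n\sum_i\langle\nabla f_i(y_i)-\nabla f_i(x_\mu),z-y_i\rangle+\tfrac14\kappa\alpha W .
$$
Split $z-y_i=(z-x_\mu)-(y_i-x_\mu)$. The middle term becomes $\alpha(C-U-V)$. Finally, $\Lambda'-\alpha=\Lambda$. ∎

**Lemma 7.** *We have*
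$$
\mathsf E\,G'\le G-\alpha C+\kappa\alpha V-\tfrac34\kappa\alpha W .
$$

*Proof.* The point $z$ minimizes $\tilde\Psi=\Psi+\alpha(\langle\bar g,\cdot\rangle+\mu h)$ over $\mathcal X$. By the definition of $G$ and (4),
$$
\tilde\Psi(x_\mu)-\tilde\Psi(z)\le G+\alpha\big[\langle\bar g,x_\mu-z\rangle+\mu h(x_\mu)-\mu h(z)\big]\le G-\alpha C .
$$
Let $x'\in\mathcal X^\circ$ minimize $\Psi'=\tilde\Psi+\kappa\alpha\langle\xi,\cdot\rangle$. Optimality of $z$ gives $\tilde\Psi(x')\ge\tilde\Psi(z)+\sigma'D_h(x',z)$. Therefore
$$
G'\le G-\alpha C+\kappa\alpha\langle\xi,x_\mu-z\rangle+\big[\kappa\alpha\langle\xi,z-x'\rangle-\sigma'D_h(x',z)\big]. \tag{6}
$$

We have $\mathsf E\,\xi=\nabla f(z)-\bar g$. The three-point identity then yields
$$
\mathsf E\langle\xi,x_\mu-z\rangle=V-D_f(x_\mu,z)-W\le V-W. \tag{7}
$$

To bound the bracket in (6), put $\lambda_i=L\kappa\alpha/(\sigma'n\pi_i)$. Steps 1 and 2 ensure that
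$$
\lambda_ir_i=\frac{L\kappa\alpha R}{\sigma'}\le\frac{L\kappa\gamma}{\sigma}=\frac{L\kappa^2\Lambda}{64m\sigma}\le\frac1{64}.
$$
By (3), the bracket is at most the average, over $i=i_1,\dots,i_b$, of
$$
\frac{\sigma'}L\Big[\lambda_i\langle\nabla f_i(z)-\nabla f_i(y_i),z-x'\rangle-D_{f_i}(x',z)\Big]
\le\frac{4\sigma'}{L}\lambda_i^2r_i\delta_i\le\frac{\kappa\alpha}{16}\cdot\frac{\delta_i}{n\pi_i}.
$$
The first inequality here is Lemma 3(c). It holds for every $x'$, so the dependence of $x'$ on the sample causes no difficulty. The bracket thus has expectation at most $\kappa\alpha W/16$. Combining this with (6) and (7) proves the lemma. ∎

*Proof of Theorem 4.* Adding the two lemmas and using $\kappa\le1$, we obtain
$$
\mathsf E\,\Phi'\le\Phi-\tfrac12\kappa\alpha W. \tag{8}
$$
By (4), $D_f(y_0,x_\mu)\le F(y_0)-F(x_\mu)$. The initial potential is therefore at most $\Gamma/L$.

Call an iteration *light* if $Q\le6$, and *heavy* otherwise.

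*Light iterations.* We always have $\sigma=1+\mu(\Lambda-m/L)$. Hence $\sigma/\Lambda\ge\min\{L/m,\mu\}$, and
$$
\kappa\ge\kappa_*:=\min\{1,\sqrt{m\mu/L}\}.
$$
In a light iteration, $\alpha\ge\gamma/12$, so $\Lambda$ grows by a factor of at least $1+\kappa_*/(768m)$. The value $\Lambda$ never decreases, and the algorithm has stopped once $\Lambda\ge m/L+\bar\sigma/\mu$. The number of light iterations is thus bounded by the first term in the claimed estimate of $\mathsf E\,T$.

*Heavy iterations.* Lemma 3(a) gives $R\le3+2W$ and $\max_ir_i\le3+2nW$. Hence $Q\le3+2bW$, and a heavy iteration has $W\ge Q/(4b)$. Moreover,
$$
\kappa\gamma=\min\Big\{\frac{\Lambda}{64m},\frac{\sigma}{64L}\Big\}\ge\frac1{64L}.
$$
Since $\alpha Q\ge\gamma/2$, the decrease in (8) is then at least $1/(1024\,bL)$. Summing (8) and using $\Phi\ge0$, we find that the expected number of heavy iterations is at most $1024\,b\,\Gamma$.

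*The output.* We have shown that $T$ is finite almost surely. By (8) and Fatou's lemma, the final potential has expectation at most $\Gamma/L$. At termination, $\Phi\ge G\ge\bar\sigma D_h(x_\mu,\hat x)$. Therefore
$$
\mathsf E\big[LD_h(x_\mu,\hat x)\big]\le\Gamma/\bar\sigma .
$$
Apply (2) and (3) to each $f_i$ with $x=\hat x$ and $y=x_\mu$. Averaging and applying Jensen's inequality completes the proof. ∎

### 4.3 Log-Optimal Portfolios and Quantum State Tomography

The probabilities $\pi_i$ all change whenever $z$ moves. They need not be recomputed one by one, because partial sums of the affine functions $r_i$ can be stored in a binary tree.

We follow the cost convention of [1, 2]. Arithmetic is exact, and so are eigendecompositions and the scalar root-finding within a mirror step [27]. A mirror step costs $\tilde O(d)$ in the classical problem. It costs $\tilde O(d^\omega)$ in the quantum problem, where $\omega\in[2,3]$ is the exponent of the matrix multiplication method used.

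**Theorem 8.** *Let $n\ge d$. For any $\beta\in(0,1/2]$, a point with error at most $\varepsilon$ can be computed, with probability at least $1-\beta$, in $\log(1/\beta)$ times the following time.*

1. *For the classical problem, $\tilde O\big(nd+d^{3/2}\sqrt{n/\varepsilon}\big)$.*
2. *For the quantum problem, $\tilde O\big(nd^2+d^{(\omega+3)/2}\sqrt{n/\varepsilon}+d^{2\omega-1}\big)$.*

The proof is in Appendix C. When $n\ge d^{2\omega-3}$, the quantum bound becomes
$$
\tilde O\left(nd^2\Big(1+\sqrt{\frac{d^{\,\omega-1}}{n\varepsilon}}\Big)\right),
$$
which is at most $\tilde O(nd^2/\sqrt\varepsilon)$. With $\omega=3$, this is the entry in Table 1. With $\omega=2.372$, the condition $n\ge d^{7/4}$ suffices.

### 4.4 A Deterministic Method

Lemma 3 also gives acceleration when only $\nabla f$ is available. The average $f$ need not be self-concordant with an absolute constant, yet the bound below does not depend on $n$.

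---

**Algorithm 2: Accelerated mirror descent with truncated steps.**

Set $x=z=\arg\min_{\mathcal X}h$ and $\Lambda=1/(144L)$. Repeat the following.

1. Set $\gamma=\sqrt{\Lambda/(144L)}$, $\theta=\gamma/(\Lambda+\gamma)$, and $y=(1-\theta)x+\theta z$.
2. Let $z(\alpha)=\arg\min_{u\in\mathcal X}\alpha\langle\nabla f(y),u\rangle+D_h(u,z)$. Take the largest $\alpha\in[0,\gamma]$ with $LD_h(z(\alpha),z)\le1/500$.
3. Set $z\leftarrow z(\alpha)$, then $x\leftarrow(\Lambda x+\alpha z)/(\Lambda+\alpha)$, then $\Lambda\leftarrow\Lambda+\alpha$.

---

Each iteration evaluates $\nabla f$ once.

**Theorem 9.** *Let $H$ be an $\varepsilon$-radius. After any number $T>2000LH+51\sqrt{LH/\varepsilon}$ of iterations, Algorithm 2 satisfies $f(x)\le f^\star+2\varepsilon$.*

In particular, if a minimizer in $\mathcal X^\circ$ has $h\le H$, the error is $O(LH/T^2)$ after $O(LH)$ initial iterations. By [9], no such result holds under relative smoothness alone. The proof is in Appendix D.

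### 4.5 A Lower Bound

A method is *zero-respecting* if its query points and output are supported on coordinates in which some previously returned gradient was nonzero. It may choose the components adaptively and at random. On the instance below, our algorithms are zero-respecting.

**Theorem 10.** *Let $n,T\ge1$ and $0<H\le n/8$. There is an instance with $L=1$, whose minimizer satisfies $h=H$, on which every zero-respecting method using $T$ component gradients has error at least*
$$
\frac{H}{32\,n\,\lceil2T/n\rceil^2}.
$$

For $\varepsilon<H/(128n)$, error $\varepsilon$ thus requires $\Omega(\sqrt{nH/\varepsilon})$ gradients. In this range, that quantity dominates both $n$ and $H$, so Corollary 5 is tight up to its logarithmic factor. Rescaling $h$ gives the statement for general $L$. The proof is in Appendix E.

## 5 Concluding Remarks

Self-concordance of the losses was used in [1] to control a single step of mirror descent. We have shown that it also controls gradients stored at distant points. This recovers the optimal Euclidean finite-sum rate for an arbitrary reference function, up to a logarithm and an additive $LH$. It also gives nearly linear-time maximum-likelihood estimation at accuracy $N/n$, for both portfolios and quantum states.

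The running times are not the best in every regime. For $\varepsilon\gg\sqrt{d/n}$, the method of [2] is faster because it does not read all the data. For sufficiently small $\varepsilon$, interior-point methods are faster. We have not optimized the constants or analyzed finite-precision arithmetic.

Three questions remain open. Is the additive term $LH$ necessary when $n\ll LH$? Does Corollary 5 extend to arbitrary weighted sums, with $n$ the number of distinct losses? Can the cost of an iteration be made proportional to the sparsity of the data?

## Appendix A: Proof of Lemma 3

Let $\varrho=\|z-y\|_y$.

**(a)** By (S1), $r\ge1$. The barrier inequality gives $r-2\le\varrho$, while (S2) and (1) give $\varrho\le1+2\delta$. Hence $r\le3+2\delta$.

Let $w=(y+z)/2$, so that $w-y=z-w$. By (S2) and (S1),
$$
\frac\varrho2-1\le\frac{(\varrho/2)^2}{1+\varrho/2}\le\langle\nabla\varphi(w),z-w\rangle-\frac12\langle\nabla\varphi(y),z-y\rangle\le1+\frac{r-2}2 .
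$$
Thus $\varrho\le r+2$.

**(b)** By (a), $\varrho\le3r$, so $\tau\varrho\le1/2$. By (S2) and (1), $\varrho^2\le2(1+\varrho)\delta\le8r\delta$. Then (S3) gives
$$
D_\varphi(y+\tau(z-y),y)\le\psi_*(\tau\varrho)\le\tau^2\varrho^2\le8\tau^2r\delta .
$$

**(c)** Put $g=\nabla\varphi(z)-\nabla\varphi(y)$ and $s=\sup\{\langle g,u\rangle:\|u\|_z<1\}$.

Take $u$ with $\|u\|_z<1$. By (S3), $z-u\in\operatorname{dom}\varphi$. Applying (S1) at $y$ gives $\langle\nabla\varphi(y),z-u-y\rangle\le1$, that is, $-\langle\nabla\varphi(y),u\rangle\le r-1$. Also, $\langle\nabla\varphi(z),u\rangle\le1$. Hence $s\le r$. By scaling, $|\langle g,u\rangle|\le s\|u\|_z$ for every $u$.

For $\|u\|_z<1$, the three-point identity and (S3) give
$$
0\le D_\varphi(z-u,y)=\delta-\langle g,u\rangle+D_\varphi(z-u,z)\le\delta-\langle g,u\rangle+\psi_*(\|u\|_z).
$$
Optimizing over $u$ yields $\psi(s)\le\delta$. Therefore $s^2\le2(1+s)\delta\le4r\delta$.

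Finally, $\lambda s\le1/2$. By (S2), conjugacy, and (1),
$$
\lambda\langle g,z-x\rangle-D_\varphi(x,z)\le\lambda s\|x-z\|_z-\psi(\|x-z\|_z)\le\psi_*(\lambda s)\le4\lambda^2r\delta .\qquad∎
$$

## Appendix B: Proof of Corollary 5

We use [1, Theorem 8]. For $1$-self-concordant barrier losses that are $L$-smooth relative to $h$, it states that OMD with learning rate $\eta<1/L$ has regret at most
$$
\frac{D_h(x,x_1)}\eta+\frac{KL\eta}{1-L\eta}
$$
against $x$ over $K$ rounds.

Run OMD on $\{x\in\mathcal X:h(x)\le H\}$ from $x_1=\arg\min_{\mathcal X}h$. Use uniformly random losses, $\eta=1/(2L)$, and $K=\lceil LH\rceil$. Let $y_0$ be the average iterate. Since $D_h(x^\circ,x_1)\le h(x^\circ)\le H$, the regret against $x^\circ$ is at most $3K$. Convexity gives
$$
\mathsf Ef(y_0)\le f(x^\circ)+3,\qquad h(y_0)\le H .
$$

Set $\mu=\varepsilon/H$ and $b=1$. Since $F(x_\mu)\ge f^\star$, we have $\mathsf E[F(y_0)-F(x_\mu)]\le3+2\varepsilon\le4$. By (5),
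$$
\mathsf E\,\Gamma\le\bar\Gamma:=4n+2LH .
$$
Run Algorithm 1 with $\bar\sigma=\bar\Gamma/\varepsilon^2$. Apply Theorem 4 conditionally on $y_0$, and then use Jensen's inequality and (5). We obtain
$$
\mathsf Ef(\hat x)-f^\star\le2\varepsilon+\sqrt2\,\varepsilon+2\varepsilon^2\le5\varepsilon. \tag{9}
$$
The number of gradients is at most $K+n+2T$. Since $L\bar\sigma/(n\mu)\le6(LH)^2/\varepsilon^3$, Theorem 4 gives the stated count. ∎

## Appendix C: Proof of Theorem 8

### C.1 Number of Iterations

Take $L=1$, $H=d\log(2/\varepsilon)$, and $\mu=\varepsilon/H\le1/d$. In each problem, we specify $b$, $y_0$, and a bound $\bar\Gamma\ge\mathsf E\,\Gamma$. We then set $\bar\sigma=\bar\Gamma/\varepsilon^2$, so that (9) holds.

*Classical problem.* Take $b=1$, and let $y_0$ be the uniform distribution. Then $h(y_0)=0$ and $f(y_0)\le f^\star+\log d$. We may take $\bar\Gamma=n\log d+2H$. Since $n\ge d$, Theorem 4 gives
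$$
\mathsf E\,T=\tilde O\big(n+\sqrt{nd/\varepsilon}\big).
$$

*Quantum problem.* Take $b=\lceil d^{\omega-2}\rceil\le n$. By [2, Corollary 7], $t$ iterations of $b$-sample LB-SDA, each costing $\tilde O(bd^2+d^\omega)$, produce a state with expected error
$$
O\left(\frac{d\log^3t}{t}+\frac{\sqrt d\,\log t}{\sqrt{bt}}\right).
$$
Hence $t=\tilde O(bd)$ iterations, taking $\tilde O(d^{2\omega-1})$ time, yield $\bar\rho$ with expected error at most $1/b$. If $\varepsilon>1/b$, return $\bar\rho$. Otherwise, set
$$
y_0=\Big(1-\frac1{2b}\Big)\bar\rho+\frac{I}{2bd}.
$$
Then $f(y_0)\le f(\bar\rho)+1/b$. Also $h(y_0)\le d\log(2b)\le H$, so $\mu h(y_0)\le1/b$. We may take $\bar\Gamma=3m/b+2H$, and Theorem 4 gives
$$
\mathsf E\,T=\tilde O\left(\frac nb+\sqrt{\frac{nd}{b\varepsilon}}+bd\right).
$$

In both problems, abort the run after four times the bound on $\mathsf E\,T$. By Markov's inequality, with probability at least $1/2$ it finishes with error at most $20\varepsilon$. Replace $\varepsilon$ by $\varepsilon/20$, repeat $\lceil\log_2(1/\beta)\rceil$ times, and return the best output. Evaluating an output takes one pass over the data.

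### C.2 Sampling

Recall that $N=d$ in the classical problem and $N=d^2$ in the quantum problem. Place the affine functions $r_i$ at the leaves of a balanced binary tree. At each internal node, store the sum of its children. Building the tree costs $O(nN)$, and evaluating a node at $z$ costs $O(N)$.

The root gives $R(z)$ and $\bar g$. To sample an index, descend from the root, choosing each child with probability proportional to its value at $z$. To change one $y_i$, update its ancestors. Each operation costs $O(N\log(2n))$.

To evaluate $Q(z)$, descend only into nodes whose value exceeds $nR(z)/b$. All leaves are positive, so each level has at most $b$ such nodes. This finds every $i$ with $r_i(z)/m>R(z)$ in $O(bN\log(2n))$ time.

### C.3 The Step-Size Search

We show that Step 2 needs $\tilde O(1)$ trials. We treat the quantum problem; the classical problem is its diagonal case. Here
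$$
r_i(z)=1+\frac{\operatorname{tr}(A_iz)}{\operatorname{tr}(A_iy_i)} .
$$
We have $y_0\succeq I/(2bd)$, and Lemma 6 gives $\tau_i\le1/2$. In iteration $t$, therefore, $y_i\succeq2^{-t}y_0$. It follows that $1\le Q\le\bar Q:=1+2^{t+1}bd$ on $\mathcal D_d$.

Start with the bracket $[\gamma/\bar Q,\gamma]$. Unless an endpoint is accepted, $\alpha Q<\gamma/2$ at the left endpoint and $\alpha Q>\gamma$ at the right endpoint. Bisect in $\log\alpha$, preserving these two inequalities, until a trial is accepted.

The trial point $z=z(\alpha)$ satisfies
$$
v+\alpha\bar g-(\sigma+\mu\alpha)z^{-1}=\zeta I,\qquad\operatorname{tr}z=1,
$$
for some scalar $\zeta$. By the implicit function theorem, it is differentiable in $\alpha$. Differentiate and take the inner product with $\dot z$, which has zero trace. With $\Xi=z^{-1/2}\dot zz^{-1/2}$, this gives
$$
(\sigma+\mu\alpha)\|\Xi\|_F^2=\big\langle\mu I-z^{1/2}\bar gz^{1/2},\ \Xi\big\rangle .
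$$
The matrix $-z^{1/2}\bar gz^{1/2}$ is positive semi-definite with trace $R-1$. Since $\sigma\ge1$ and $\mu\sqrt d\le1$, we obtain $\|\Xi\|_F\le R\le Q$. Thus $-Qz\preceq\dot z\preceq Qz$, and $|\dot r_i|\le Qr_i$ for every $i$.

Consequently, wherever $\alpha Q\le\gamma$, the function $\log(\alpha Q)$ has slope at most $1+\gamma$ in $\log\alpha$. Every bracket contains an interval on which $\alpha Q$ stays in $[\gamma/2,\gamma]$ and passes from one end of that range to the other. Every bracket therefore has logarithmic length at least $(\log2)/(1+\gamma)$.

The search thus ends after $O\big(\log(2+(1+\gamma)\log\bar Q)\big)$ trials. Both $t$ and $\gamma\le m+\bar\sigma/\mu$ are polynomial in $n$, $d$, and $1/\varepsilon$, so this number is $\tilde O(1)$.

An iteration therefore costs $\tilde O(d)$ in the classical problem and $\tilde O(bd^2+d^\omega)=\tilde O(d^\omega)$ in the quantum problem. Multiplying by the iteration counts of Appendix C.1 and adding the initialization costs proves the theorem. ∎

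## Appendix D: Proof of Theorem 9

The next lemma takes the place of a triangle scaling inequality.

**Lemma 11.** *Let $\varphi$ be a $1$-self-concordant barrier, let $x,z,z'\in\operatorname{dom}\varphi$, and let $\theta\in(0,1/2]$. Put $y=(1-\theta)x+\theta z$ and $u=(1-\theta)x+\theta z'$. If $D_\varphi(z',z)\le1/500$, then*
$$
D_\varphi(u,y)\le(1-\theta)D_\varphi(x,y)+70\,\theta^2D_\varphi(z',z).
$$

*Proof.* Let $r(w)=2-\langle\nabla\varphi(y),w-y\rangle$. If $\|w\|_z<1$, Lemma 3(a) applies to both points $z\pm w$. Since $r$ is affine,
$$
2\|w\|_y\le\|z+w-y\|_y+\|z-w-y\|_y\le2r(z)+4 .
$$
Also $r(z)\le2+\|z-y\|_y$. By scaling, $\|w\|_y\le(4+\|z-y\|_y)\|w\|_z$ for all $w$.

Let $\varrho=\|x-y\|_y$. From $(1-\theta)r(x)+\theta r(z)=2$ and $r(z)\ge1$, we get $r(x)\le3$, and hence $\varrho\le5$. Moreover, $\theta\|z-y\|_y=(1-\theta)\varrho$.

Let $s=\|z'-z\|_z$. By (2), $s\le1/14$. By (S2) and (1), $s^2\le\frac{15}7D_\varphi(z',z)$. Therefore $\|u-y\|_y\le(4\theta+\varrho)s\le1/2$, and (S3) gives
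$$
D_\varphi(u,y)\le(32\theta^2+2\varrho^2)s^2\le70\,\theta^2D_\varphi(z',z)+\varrho^2/98 .
$$
Finally, (S2) and (1) give $(1-\theta)D_\varphi(x,y)\ge\varrho^2/24$. ∎

Consider one iteration of Algorithm 2, with primes denoting updated values. Since $\gamma\le\Lambda$, we have $\theta\le1/2$. Let $\ell$ be the linearization of $f$ at $y$, and put $u=(1-\theta)x+\theta z'$.

By (3) and Step 2, Lemma 11 applies to every $f_i$. Averaging, and using $70L(\Lambda+\gamma)\theta^2\le1/2$, we get
$$
(\Lambda+\gamma)f(u)=\Lambda\ell(x)+\gamma\ell(z')+(\Lambda+\gamma)D_f(u,y)\le\Lambda f(x)+\gamma\ell(z')+\tfrac12D_h(z',z).
$$
We have $\Lambda'x'=(1-\alpha/\gamma)\Lambda x+(\alpha/\gamma)(\Lambda+\gamma)u$. Convexity therefore gives
$$
\Lambda'f(x')\le\Lambda f(x)+\alpha\ell(z')+\tfrac12D_h(z',z).
$$
Optimality of $z'$ and the inequality $\ell\le f$ give
$$
\alpha\ell(z')\le\alpha f(x^\circ)+D_h(x^\circ,z)-D_h(x^\circ,z')-D_h(z',z).
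$$
Hence the potential $\Lambda(f(x)-f(x^\circ))+D_h(x^\circ,z)$ decreases by at least $D_h(z',z)/2$. By (2), (3), and $LH\ge1$, its initial value is at most $2H$.

Suppose that $f(x)>f(x^\circ)+\varepsilon$ after $T$ iterations. The potential then exceeds $\Lambda\varepsilon$, so $\Lambda\le2H/\varepsilon$. There are two kinds of iterations.

- If $\alpha<\gamma$, continuity gives $LD_h(z',z)=1/500$. There are at most $2000LH$ such iterations.
- If $\alpha=\gamma$, then $\sqrt\Lambda$ increases by at least $\gamma/(3\sqrt\Lambda)=1/(36\sqrt L)$. There are at most $36\sqrt{2LH/\varepsilon}$ such iterations.

Thus $T\le2000LH+51\sqrt{LH/\varepsilon}$, which proves the theorem. ∎

## Appendix E: Proof of Theorem 10

Let $k=\lceil2T/n\rceil$ and $c=\sqrt{2H/(nk)}$. Write $x=(x^1,\dots,x^n)$ with $x^i\in\mathbb R^k$. Let $\mathcal X$ be the product of $n$ Euclidean balls of radius $1/2$ centered at the origin, and let $h=\|\cdot\|_2^2/2$. Define
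$$
q(u)=\frac1{32}\Big[(c-u(1))^2+\sum_{j<k}(u(j)-u(j+1))^2\Big],\qquad f_i(x)=-\log\big(1-q(x^i)\big).
$$
The negative logarithm of a concave quadratic is a $1$-self-concordant barrier [25, Example 5.3.1]. The point with all entries equal to $c$ is feasible, because $kc^2=2H/n\le1/4$. It attains $f^\star=0$ and has $h=H$.

We have $\nabla^2q\preceq I/4$. On each ball, therefore, $q\le1/8$ and $\|\nabla q\|_2\le1/4$. It follows that $\nabla^2f_i\preceq(2/7+4/49)I\preceq I$ on $\mathcal X$, so we may take $L=1$.

If $u$ is supported on its first $j$ coordinates, then $\nabla q(u)$ is supported on the first $j+1$. A zero-respecting method thus has $x^i(k)=0$ unless it has queried $f_i$ at least $k$ times. Since $T\le nk/2$, its output has $x^i(k)=0$ for at least $n/2$ indices.

For each such index, the $k$ differences in the definition of $q(x^i)$ sum to $c$. The Cauchy–Schwarz inequality gives $f_i(x)\ge q(x^i)\ge c^2/(32k)$. All other losses are nonnegative, so
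$$
f(x)-f^\star\ge\frac{c^2}{64k}=\frac{H}{32nk^2}.\qquad∎
$$
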